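# Tail Convergence of ADMM for Linear Programming: A Dimension-Free Power Law and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alternating Direction Method of Multipliers (ADMM) converges linearly on linear programs (LPs), but the rate contains a Hoffman constant, and a long slow tail is observed in practice. We determine this tail for LPs with a Gaussian matrix $\mathbf A\in\mathbb R^{m\times n}$, where $m$ is proportional to $n$. In $k$ iterations, restarted ADMM reaches normalized distance $O(1/k)$ from the solution and KKT residual $O(1/k^2)$, with constants independent of the dimension. Both rates are optimal: any algorithm that makes $k$ products with $\mathbf A$ or $\mathbf A^T$, even if it is given $\mathbf A\mathbf A^T$, reaches distance $\epsilon$ with probability $O((k+1)(\epsilon+1/n))$. The results hold for $k$ up to order $n$ when the solution is planted, and up to order $n/\log n$ when it is not. If a fraction $\epsilon^\alpha$ of the planted variables is within $\epsilon$ of degeneracy, $0<\alpha<2$, the complexity is $\Theta(\min\{\epsilon^{-\alpha},n\})$. Near-degeneracy therefore shortens the tail.

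## 1 Introduction

We study how fast first-order methods approach the solution of

$$\min_{x\in\mathbb R^n}\ \mathbf c^Tx\quad s.t.\quad \mathbf Ax=\mathbf b,\ x\ge0. \tag{1}$$

Eckstein and Bertsekas [2] proved linear convergence of an ADMM for (1). Wang and Shroff [1] observed that this method has a slow "tail convergence" and that its rate depends on the dimension. They proposed a splitting with an exact linear solve and bounded its rate in terms of $\|\mathbf A\|$ and a Hoffman constant. Their work raises two questions. Is the tail caused by the splitting or by the problem? What rate is possible with no dependence on the dimension, hidden or explicit?

Later work improved the linear rate by restarts [3, 4], or expressed it through the constraint matrix alone [5]. These bounds still contain condition measures that grow with the dimension. Without such measures, the best guarantee for a nonexpansive iteration is a residual of order $1/k$ [6, 15], with no rate for the distance to the solution. Slow phases have been related to near-degeneracy [7] and to nearby problem instances [8].

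The closest earlier work is by Xiong [9], who analyzed the restarted primal-dual hybrid gradient method (PDHG) on Todd's random LP [10]. For Gaussian matrices he bounds the time to find the optimal basis by $\tilde O(n^{2.5})$, after which $O(n\log(1/\epsilon))$ iterations suffice. He also treats sub-Gaussian matrices. Dimension-free average-case rates are known for quadratic minimization [11]. Lower bounds are known for span-respecting methods on constructed LPs [3] and for all matrix-vector algorithms on linear systems [12, 13]. For statistical estimation, they are known for entrywise first-order methods as $n\to\infty$ [14].

We answer both questions for random LPs. Our contributions are as follows. (i) We prove a dimension-free error bound, which says that the squared distance to the solution is at most a constant times the residual. Restarted ADMM therefore reaches distance $O(1/k)$ and residual $O(1/k^2)$. (ii) We prove a matching lower bound for all adaptive randomized algorithms at finite $n$. Thus no splitting removes the tail, and a linear rate depending only on $\|\mathbf A\|$ is impossible even on average. (iii) We show that the exponent is set by the fraction of nearly degenerate variables. (iv) For $n=2m\to\infty$, we show that ADMM without restarts already has the optimal order in distance.

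## 2 Preliminaries

### 2.1 Notation

The matrix $\mathbf A$ has independent $\mathcal N(0,1/n)$ entries, $n$ is large, and $m/n$ lies in a fixed compact subinterval of $(0,1)$. Positive constants $c,C$ depend only on this interval and on the parameters $\alpha,\sigma,R$ below. They may change from line to line, and $a\lesssim b$ means $a\le Cb$.

Let $L=\ker\mathbf A$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. Other orthogonal projections are written $P_V$. The Gaussian width of a set is $\omega(\mathcal W)=\mathbb E\sup_{w\in\mathcal W}\langle g,w\rangle$, where $g$ is standard Gaussian.

A dual slack is a vector $s\in\mathbf c+L^\perp$. A point $z\in\mathbb R^n$ encodes the complementary pair $x=z_+$, $s=z_-$, so $z=x-s$. The optimal pair is $z^*=x^*-s^*$, the optimal basis is $B$, and $N=[n]\setminus B$.

### 2.2 Random Linear Programs

**Model P (planted solution):** Fix $\alpha\in(0,2)$ and a set $B$ of size $m$. Draw $x_i^*$ for $i\in B$ and $s_i^*$ for $i\in N$, independently of each other and of $\mathbf A$, with density proportional to $y^{\alpha-1}e^{-y^2/2}$ on $y>0$. The other coordinates are zero. Put $\mathbf b=\mathbf Ax^*$ and $\mathbf c=s^*$. The case $\alpha=1$ is Todd's model with half-normal solutions [9, 10]. For this model set $\kappa=0$.

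**Model S (smoothed data):** Fix $\sigma>0$ and arbitrary $\mathbf d^0,\mathbf c^0\in[-1,1]^n$. Put $\mathbf d=\mathbf d^0+\sigma g$, $\mathbf b=\mathbf A\mathbf d$ and $\mathbf c=\mathbf c^0+\sigma g'$, with independent standard Gaussian vectors $g,g'$. Here the solution depends on $\mathbf A$. For this model set $\alpha=\kappa=1$.

Let $\mathcal B$ be the event that (1) has an optimal pair with $\|z^*\|\le R\sqrt n$. For large $R$, it has probability at least $1-Ce^{-cn}$ in Model P. The same holds in Model S when, for example, $\mathbf d^0=\mathbf c^0=\mathbf 1$ and $\sigma$ is a small constant (Appendix C).

### 2.3 Tail Convergence of ADMM

ADMM with unit penalty, applied to the two blocks $\mathbf Ax=\mathbf b$ and $x\ge0$, is the iteration $z\mapsto Tz$, where

$$z-Tz=\Pi x-\mathbf A^+\mathbf b-(I-\Pi)(s-\mathbf c)=\Pi(x-x^*)-(I-\Pi)(s-s^*). \tag{2}$$

The two terms are the primal and dual infeasibility. We measure distance, residual and gap per coordinate:

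$$\delta(z)=\frac{\|z-z^*\|}{\sqrt n},\qquad r(z)=\frac{\|z-Tz\|}{\sqrt n},\qquad \gamma(z)=\frac{\langle s^*,x\rangle+\langle x^*,s\rangle}{n}.$$

**Lemma 1.** (One step of ADMM) *With $Q=I-2\Pi$, we have $(2T-I)z-z^*=Q(|z|-|z^*|)$. Hence $2T-I$ is nonexpansive, and*

$$\delta(Tz)^2=\delta(z)^2-r(z)^2-2\gamma(z),\qquad \gamma(z)\le r(z)\delta(z). \tag{3}$$

This suggests the answer. If the error has size $\delta$ in a typical coordinate, a fraction $\delta^\alpha$ of the coordinates has the wrong sign. Then $\gamma\approx\delta^{2+\alpha}$, and (3) gives $\delta\approx k^{-1/\alpha}$. The rest of the paper proves that this order is attained and cannot be improved.

## 3 Restarted ADMM

We use Halpern's iteration with adaptive restarts, as in [4, 6]. It needs no parameter of the model.

**Algorithm 1** Restarted ADMM

Initialize $z^0=0$. Repeat the following epoch:

1. For $k=1,2,\dots$, compute $z^k=\frac1{k+1}z^0+\frac k{k+1}(2T-I)z^{k-1}$, until $r(z^k)\le r(z^0)/2$.
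2. Restart with $z^0\leftarrow z^k$.

Within an epoch, nonexpansiveness and Lieder's bound for Halpern's iteration [15] give

$$\delta(z^k)\le\delta(z^0),\qquad r(z^k)\le\delta(z^0)/(k+1). \tag{4}$$

## 4 Convergence Analysis of Restarted ADMM

We first put both models in a common form, then prove an error bound at each scale. All proofs are in the Appendix.

For $h$-dimensional subspaces $H,Y$ of a space $V$, let $D(H,Y)=|\det(P_H:Y\to H)|$. We call a random $H\subset V$ *tilted toward $Y$* if its law is the uniform law reweighted by $D(H,Y)^{2\kappa}$. In Model P this is just the uniform law.

**Lemma 2.** (Tilted subspaces) *Let $\dim V=M\le n$, $h<M$, and let $H$ be tilted toward $Y$.*

*(i) For an orthonormal basis $y_1,\dots,y_h$ of $Y$, let $\beta_l$ be the squared distance from $P_Hy_l$ to the span of $P_Hy_1,\dots,P_Hy_{l-1}$. The $\beta_l$ are independent, with laws $\mathrm{Beta}(\frac{h-l+1}2+\kappa,\frac{M-h}2)$.*

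*(ii) Every function $W\ge0$ of $H$ satisfies $\mathbb EW\le n^\kappa(\mathbb E_{\rm unif}W^2)^{1/2}$.*

*(iii) Suppose that, under the uniform law, $W$ is a product of at most two Beta variables with parameters in $[cn,n]$. Then $\mathbb E[1/W]\lesssim1$.*

In Model S, let $u=x^*-\mathbf d\in L$ and $v=s^*-\mathbf c\in L^\perp$. In Model P, let $u=v=0$. Write $K_*=\mathrm{span}(u,v)$.

**Lemma 3.** (Conditional structure) *Given $(B,u,v)$, the subspace $L$ and the coordinates of $z^*$ are independent. The subspace $L^\perp\cap K_*^\perp$ of $K_*^\perp$ is tilted toward $P_{K_*^\perp}(\mathbb R^B\cap v^\perp)$. If $\|u\|,\|v\|\lesssim\sqrt n$, the conditional densities $f_i$ of the $x_i^*$ satisfy, for $0<y\le1$,*

$$cny^\alpha\le\sum_{i\in B}\mathbb P(x_i^*\le y)\le Cny^\alpha,\qquad \sum_{i\in B}\int_y^\infty\frac{f_i'^2}{f_i}\le Cny^{\alpha-2}. \tag{5}$$

*The same bounds hold for $s^*$ on $N$.*

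The optimal basis matrix is square, so it has many small singular values. The sign constraints on the $j$ smallest basic variables act like $j/2$ extra equations and remove the worst directions. The next lemma makes this precise. It refines Gordon's theorem [16], whose direct use would require $j\gtrsim\sqrt n$.

**Lemma 4.** (Cones with many free coordinates) *Let $G$ be standard Gaussian with $p$ rows and columns indexed by a disjoint union $I\cup S$, where $|I|=p-h\ge2$ and $h\ge C$. Let $\varphi\ge0$ be positively homogeneous on a cone $\mathcal C\subset\mathbb R^S$. Suppose that*

$$\mathcal W=\{w\in\mathcal C:\|w\|\le1,\ \varphi(w)\le1\}$$

*has width at most $0.95\sqrt h$. With probability at least $1-Ce^{-ch}$, every $e$ with $e_S\in\mathcal C$ satisfies*

$$\|e\|\lesssim(\sqrt p/h)\|Ge\|+\sqrt{p/h}\,\varphi(e_S).$$

**Lemma 5.** (Error bound at one scale) *Let $C\le j\le cn$ be an integer and $\tau=(j/n)^{1/\alpha}$. On $\mathcal B$, outside an event of probability $Cn^\kappa e^{-cj}$, every $z$ satisfies*

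$$\delta(z)\le C\big(\tau+r(z)/\tau^\alpha+\gamma(z)/\tau^{1+\alpha}\big). \tag{6}$$

For $\alpha=1$, the proof shows that the objective grows cubically with the distance from $x^*$. Aldous and Percus [23] predicted a similar exponent 3 for random matchings, with a different distance.

**Theorem 1.** (Dimension-free error bound) *Let $0<\epsilon\le1$. On $\mathcal B$, outside an event of probability $Cn^\kappa\exp(-cn\epsilon^\alpha)$, every $z$ with $\delta(z)\ge\epsilon$ satisfies*

$$r(z)\ge c\min\{\delta(z),1\}^{1+\alpha}.$$

**Theorem 2.** (Convergence of Algorithm 1) *On the same event, Algorithm 1 needs at most $C\epsilon^{-\alpha}$ iterations to reach a point with*

$$\delta\le\epsilon,\qquad r\le\epsilon^{1+\alpha},\qquad\gamma\le\epsilon^{2+\alpha}.$$

*Plain ADMM, started at $0$, reaches $\delta\le\epsilon$ in $C\epsilon^{-2\alpha}$ iterations.*

**Remark 1.** The restarted bound also holds for the splitting of [1] with exact subproblems and unit penalty, and for PDHG with step $1/(2\|\mathbf A\|)$ (Appendix F). PDHG is a linearized ADMM. On these models, once restarts are used, linearization therefore changes only the constant.

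## 5 Lower Bound for All First-Order Methods

### 5.1 Query Model

A *$k$-query algorithm* receives $\mathbf b$, $\mathbf c$ and $\mathbf A\mathbf A^T$. It makes $k$ adaptive products with $\mathbf A$ or $\mathbf A^T$ and outputs $\hat x$. Its other computations and its randomness are unrestricted. The model includes cached factorizations, since applying $\Pi$ or $(I+\mathbf A^T\mathbf A)^{-1}$ costs two queries.

**Theorem 3.** (Query lower bound) *In both models, every $k$-query algorithm satisfies, for $0<\epsilon\le1$,*

$$\mathbb P\big(\mathcal B\text{ and }\|\hat x-x^*\|\le\epsilon\sqrt n\big)\le C(k+1)(\epsilon^\alpha+1/n).$$

**Corollary 1.** (Overall complexity) *In Model P, for $0<\epsilon\le c$, the number of queries needed to reach $\delta\le\epsilon$ with probability $2/3$ is*

$$\Theta(\min\{\epsilon^{-\alpha},n\}).$$

*In Model S with $\mathbb P(\mathcal B)\ge0.9$, it is $\Theta(1/\epsilon)$ for $C(\log n)/n\le\epsilon\le c$. The same bounds hold for reaching $r\le\epsilon^{1+\alpha}$.*

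The upper bounds follow from Theorem 2, or from reading $\mathbf A$ with $m$ queries when $\epsilon^\alpha\le C/n$. The lower bounds follow from Theorem 3, with Theorem 1 converting a small residual into a small distance.

A smaller $\alpha$ means more nearly degenerate variables and a faster rate. This is consistent with [7, 9], where near-degeneracy delays *exact* identification of the basis.

### 5.2 Progress of One Query

Condition on $(B,u,v,s^*)$ with $\|u\|,\|v\|\lesssim\sqrt n$. In the proof of Theorem 3, $x$ stands for $x^*$ and $f=\prod_if_i$ is its density.

Appendix G reduces the problem to a deterministic algorithm that knows these data and $\bar d=\Pi x$, and asks for projections $\Pi q_t$. Define

$$K_0=K_*+\mathrm{span}(\bar d),\qquad K_{t+1}=K_t+\mathrm{span}(q_t,\Pi q_t).$$

Since $\Pi$ is known on $K_t$, we may take $q_t$ to be a unit vector orthogonal to $K_t$. For $t\le\min\{m,n-m\}/2$, put

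$$\rho_t=\mathrm{dist}(x,K_t),\qquad H_t=L^\perp\cap K_t^\perp,\qquad V_t=(K_t+\mathrm{span}(x))^\perp,$$

$$E_t=\{e\in\mathbb R^B:e\perp K_t\cap L^\perp\}.$$

The transcript $\mathcal T_t$ of the first $t$ queries determines $E_t$ and the affine space $x+E_t$.

**Lemma 6.** (Posterior) *Almost surely, $H_t$ and $E_t$ have dimension $h_t=m-\kappa-1-t$, and $x\notin K_t+E_t$. Moreover:*

*(i) Given $\mathcal T_t$, the density of $x$ on $x+E_t$ is proportional to $f(x)\,\mathrm{dist}(x,K_t)^{-h_t-2\kappa}$.*

*(ii) Given $\mathcal T_t$ and $x$, the subspace $H_t\subset V_t$ is tilted toward $P_{V_t}E_t$.*

The exponent in (i) nearly equals the dimension, so the second factor is nearly invariant under dilations. Progress must then come from $f$, whose information is concentrated in the nearly degenerate coordinates. To use this, we must show that adaptive queries cannot stretch the posterior along a prescribed direction.

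**Lemma 7.** (No stretching) *Let $J\subset B$, with $|J|\ge4$, and $\ell\in\mathbb R^B$ be functions of $x$ and of independent randomness. Define*

$$F_t=\{e\in E_t:e_J=0,\ e\perp K_*\},\qquad\|\ell\|_t=\sup\{\langle\ell,e\rangle:e\in F_t,\ \|P_{V_t}e\|\le1\}.$$

*Then $\mathbb E\|\ell\|_t^2\lesssim\mathbb E\|\ell\|^2$.*

**Lemma 8.** (One query) *Let $\psi_t=n\epsilon^2/(n\epsilon^2+\rho_t^2)$. Both $\mathbb E\psi_0$ and $\mathbb E(\psi_{t+1}-\psi_t)$ are at most $C(\epsilon^\alpha+1/n)$.*

The conditioning argument is standard in query lower bounds [12, 13]. Lemma 8 integrates by parts against the posterior, in the spirit of the van Trees inequality [20].

## 6 The Tail without Restarts

Theorem 2 leaves a gap for plain ADMM. We close it in the balanced case, using the conditioning method of state evolution [21].

**Theorem 4.** (Exact order of the tail) *In Model P with $n=2m$, let $z^{k+1}=Tz^k$ and $z^0=0$. As $n\to\infty$, each $\delta(z^k)$ converges in probability to a number $\delta_k$, and*

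$$ck^{-1/\alpha}\le\delta_k\le Ck^{-1/\alpha}\qquad\text{for all }k\ge1.$$

## 7 Conclusions

On Gaussian LPs, the slow tail of ADMM belongs to the problem. It is a power law whose constants do not depend on the dimension and whose exponent is set by near-degeneracy. Restarted ADMM attains it, and no matrix-vector algorithm improves it. Our proofs use rotational invariance and do not cover sparse or structured matrices. We also leave open the exact order for plain ADMM at finite $n$ or for $n\ne2m$.

## A Proof of Lemma 1

Substitute $x=(|z|+z)/2$ and $s=(|z|-z)/2$ into (2) to get the first identity. Put $e=z-z^*$ and $e'=Q(|z|-|z^*|)$. Comparing coordinates gives $\|e\|^2-\|e'\|^2=4n\gamma$, and $\|e-e'\|=2\sqrt n\,r$.

Since $Tz-z^*=(e+e')/2$, the parallelogram law gives the equality in (3). Finally, $4n\gamma\le\|e-e'\|\cdot2\|e\|=4nr\delta$. ∎

## B Proof of Lemma 2

Let $H^l=H\cap\{y_1,\dots,y_{l-1}\}^\perp$, so that $\beta_l=\|P_{H^l}y_l\|^2$. Under the uniform law, rotations fixing $y_1,\dots,y_{l-1}$ preserve the earlier $\beta$'s. Given these, $H^l$ is thus uniform of dimension $h-l+1$ in a space of dimension $M-l+1$. This proves (i) for $\kappa=0$. Since $D(H,Y)^2=\prod_l\beta_l$, tilting preserves independence and adds one to each first parameter.

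A Beta variable with first parameter $i/2$ has $\mathbb E\beta^2/(\mathbb E\beta)^2\le1+2/i$, and $\prod_{i\le h}(1+2/i)\le n^2$. Cauchy–Schwarz gives (ii).

For (iii), there is $c'>0$ with $\mathbb E_{\rm unif}[W^{-2}\mathbf 1\{W<c'\}]\le Ce^{-cn}$. Apply (ii) to $W^{-1}\mathbf 1\{W<c'\}$. ∎

## C Proof of Lemma 3

Almost surely, $\Pi:\mathbb R^B\to L^\perp$ is bijective for every $B$ of size $m$. Let $D$ be its absolute determinant.

Suppose that $K$ is $\Pi$-invariant, $H=L^\perp\cap K^\perp$ and $E=\mathbb R^B\cap(K\cap L^\perp)^\perp$. Then $\Pi$ maps $E$ onto $H$, and block triangularity gives

$$D=\mathrm{const}\cdot D(H,P_{K^\perp}E), \tag{7}$$

where the constant depends only on $B$, $K$ and $\Pi|_K$.

In Model P, independence is part of the definition, and (5) is a direct calculation.

In Model S, all basic solutions are almost surely nondegenerate. An optimum, if it exists, is therefore unique and has a unique basis. Fix $L$. The data for which $B$ is optimal are parametrized by

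$$\mathbf d=x^*-u,\quad\mathbf c=s^*-v,\qquad(x^*,s^*,u,v)\in\mathbb R_+^B\times\mathbb R_+^N\times L\times L^\perp.$$

Both linear maps have Jacobian $D$, because complementary minors of an orthogonal matrix have equal absolute values. On this event the joint law is

$$D^2\,p_{\mathbf d}(x^*-u)\,p_{\mathbf c}(s^*-v)\;dx^*\,ds^*\;\mathrm{Leb}_L(du)\,\mathrm{Leb}_{L^\perp}(dv)\,\mathrm{Unif}(dL),$$

where $p_{\mathbf d},p_{\mathbf c}$ are the Gaussian densities. The last three factors form a rotation-invariant measure. Under it, given $(u,v)$, the subspace $L$ is uniform subject to $u\in L$ and $v\perp L$. Together with (7), this proves the independence and tilting claims.

It also shows that $x_i^*$ is $\mathcal N(\mu_i,\sigma^2)$ conditioned to be positive, with $\mu_i=\mathbf d_i^0+u_i$. Such a density is at most $C(1+|\mu_i|)$ and satisfies $\int_0^\infty f_i'^2/f_i\lesssim1+\mu_i^2$. Since $\sum\mu_i^2\lesssim n$, at least half of the $\mu_i$ are bounded, and their densities are at least $c$ on $(0,1]$. This gives (5). The argument for $s^*$ is symmetric. ∎

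**The event $\mathcal B$ in Model S.** Let $\mathbf d^0=\mathbf c^0=\mathbf 1$. By Kashin's theorem [22], with probability $1-Ce^{-cn}$ we have $\sqrt n\|w\|\lesssim\|w\|_1$ on $L\cup L^\perp$. By duality, $\sigma g+L$ contains a vector of sup-norm at most $C\sigma\|g\|/\sqrt n$.

For small $\sigma$, there is thus a feasible $\hat x\in[\frac12,\frac32]^n$, and likewise a dual slack $\hat s\in[\frac12,\frac32]^n$. The identity $\langle x^*-\hat x,s^*-\hat s\rangle=0$ gives $\|z^*\|_1\le9n/2$. Kashin's inequality for $x^*-\hat x$ and $s^*-\hat s$ then gives $\|z^*\|\lesssim\sqrt n$.

## D Proof of Lemma 4

We use three published estimates, in which $G'$ is standard Gaussian.

1. If $G'$ has $h$ rows and $\mathcal U$ is a set of unit vectors, then $\inf_{w\in\mathcal U}\|G'w\|\ge\sqrt{h-1}-\omega(\mathcal U)-y$ with probability at least $1-e^{-y^2/2}$ [16].
2. For a fixed matrix $Z$, we have $\sup_{w\in\mathcal W}\|ZG'w\|\lesssim\|Z\|_F+\|Z\|(\omega(\mathcal W)+y)$ with probability at least $1-e^{-y^2/2}$. This is Chevet's inequality with Gaussian concentration [18].
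3. With probability at least $1-Ce^{-h}$, we have $\|G_I^+\|_F\lesssim\sqrt{p/h}$ and $\|G_I^+\|\lesssim\sqrt p/h$ [19, Proposition 10.4].

Condition on $G_I$, and let $P$ project onto the $h$-dimensional orthogonal complement of its range. Then $PG_S$ is a standard Gaussian matrix with $h$ rows, and $PGe=PG_Se_S$.

By estimate 1, the unit vectors $w\in\mathcal W$ satisfy $\|PG_Sw\|\ge0.02\sqrt h$, except with probability $e^{-ch}$. If $\|e_S\|>\varphi(e_S)$, then $e_S/\|e_S\|$ is such a vector. Hence, in all cases,

$$\Lambda:=\max\{\|e_S\|,\varphi(e_S)\}\le50\|Ge\|/\sqrt h+\varphi(e_S).$$

Next, $e_I=G_I^+(Ge-G_Se_S)$ and $e_S\in\Lambda\mathcal W$. Estimates 2 and 3, with $y=\sqrt h$, give

$$\|e_I\|\lesssim(\sqrt p/h)\|Ge\|+\sqrt{p/h}\,\Lambda.$$

Combining the two bounds proves the lemma. ∎

## E Proof of Lemma 5

We bound $\Delta=x-x^*$. The bound for $s-s^*$ follows by exchanging $L$ with $L^\perp$ and $B$ with $N$. On $\mathcal B$, we have $\|u\|,\|v\|\lesssim\sqrt n$, except with probability $Ce^{-cn}$.

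**Step 1: the width.** Let $J$ index the $j$ smallest entries of $x^*_B$. By (5) and Chernoff's bound, there are constants $C_1,c_1$ such that, with probability $1-Ce^{-cj}$,

$$\|x_J^*\|_\infty\le C_1\tau,\qquad\sum_{i\in N}e^{-\bar s_i^2/2}\le j/100,\qquad\text{where }\bar s=s^*/(c_1\tau). \tag{8}$$

Condition on $(B,u,v,z^*)$. Put $I=B\setminus J$, $S=J\cup N$, $\mathcal C=\{w\in\mathbb R^S:w_N\ge0\}$ and

$$\varphi(w)=10\big(\|(w_J)_-\|+\langle\bar s_N,w_N\rangle/\sqrt j\big).$$

We estimate the width as in [17]. For $w\in\mathcal W$,

$$\langle g,w\rangle\le\big\|\big((g_J)_+,(g_N-\bar s_N)_+\big)\big\|+0.1\|(g_J)_-\|+0.1\sqrt j.$$

Since $\mathbb E(g_i-y)_+^2\le e^{-y^2/2}$ for $y\ge0$, (8) gives

$$\omega(\mathcal W)\le(\sqrt{0.51}+0.1\sqrt{0.5}+0.1)\sqrt j\le0.89\sqrt j.$$

Because $x\ge0$, we have $\Delta_S\in\mathcal C$ and $\Delta_J\ge-x_J^*$. Therefore

$$\varphi(\Delta_S)\lesssim\tau\sqrt j+n\gamma/(\tau\sqrt j). \tag{9}$$

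**Step 2: Model P.** Take $G=\sqrt n\,\mathbf A$ and $h=j$. With probability $1-e^{-cn}$, we have $\|G\|\lesssim\sqrt n$, so $\|G\Delta\|\lesssim\sqrt n\|\Pi\Delta\|\le nr$. Lemma 4 gives

$$\|\Delta\|\lesssim(n/j)\sqrt n\,r+\sqrt{n/j}\,\varphi(\Delta_S). \tag{10}$$

Since $j/n=\tau^\alpha$, (9) and (10) give the right side of (6) as a bound on $\|\Delta\|/\sqrt n$.

**Step 3: Model S.** Fix a small constant $\eta>0$. Before conditioning, $\mathbf d$ has the following two properties with probability $1-Ce^{-cn}$. Any $n-m$ of its coordinates have norm at least $c\sqrt n$. It is also the sum of a vector with entries at most $C_\eta$ in absolute value and a vector of norm at most $\eta\sqrt n$.

Now $u_S=(x_J^*-\mathbf d_J,-\mathbf d_N)$, so $\|u_S\|\gtrsim\sqrt n\gtrsim\|u\|$. By (8), at most $j/50$ indices $i\in N$ have $\bar s_i\le1$. Hence $\|w\|_1\le2\sqrt j\max\{\|w\|,\varphi(w)\}$ on $\mathcal C$. If $\eta$ and then $j/n$ are small enough, it follows that

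$$|\langle w,u_S\rangle|\le0.01\|u_S\|\max\{\|w\|,\varphi(w)\}\qquad(w\in\mathcal C).$$

Consequently, for $w'=w-\theta u_S$ with $w\in\mathcal C$ and $\Lambda=\max\{\|w'\|,\varphi(w)\}$,

$$\|w\|\le1.02\Lambda,\qquad|\theta|\,\|u_S\|\le2.02\Lambda. \tag{11}$$

Define $\mathcal C'=\mathcal C+\mathbb Ru_S$ and $\varphi'(w')=\inf\{\varphi(w):w\in\mathcal C,\ w-w'\in\mathbb Ru_S\}$. By (11), the corresponding set $\mathcal W'$ has width at most $1.03\,\omega(\mathcal W)+3\le0.95\sqrt{j-1}$.

Without the tilt, $L^\perp$ is spanned by $v$ and the rows of $GP_{u^\perp}$, where $G$ is standard Gaussian with $m-1$ rows. Let $e=P_{u^\perp}\Delta=\Delta-\theta u$. Then

$$\|Ge\|\le\|G\|\,\|\Pi\Delta\|,\qquad e_S\in\mathcal C',\qquad\varphi'(e_S)\le\varphi(\Delta_S).$$

Lemma 4 with $h=j-1$ bounds $\|e\|$ by the right side of (10). By (11), $|\theta|\|u\|\lesssim\|e\|+\varphi(\Delta_S)$, so (10) holds again.

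The failure of (10) is an event about $L$ with untilted probability at most $Ce^{-cj}$. Lemma 2(ii) bounds its true probability by $Cne^{-cj/2}$. ∎

## F Proofs of Theorems 1 and 2

Apply Lemma 5 to all powers of two $j$ between $c'n\epsilon^\alpha$ and $cn$, where $c'$ is small. The failure probabilities sum to the stated bound, which is vacuous if $n\epsilon^\alpha$ is below a large constant.

By (6) and $\gamma\le r\delta$, the inequality $r\le\tau^{1+\alpha}/(2C)$ implies $\delta\le C'\tau$. If $\delta(z)\ge\epsilon$, choose the largest available $\tau$ with $C'\tau<\delta(z)$. Then $\tau\gtrsim\min\{\delta(z),1\}$ and $r(z)>\tau^{1+\alpha}/(2C)$. This proves Theorem 1.

For Theorem 2, let $\delta_l,r_l$ be the values at the start of epoch $l$. We have $\delta_l\le R$ by (4). For a small constant $c_2\le1$, Theorem 1 shows that $r_l\le c_2\epsilon^{1+\alpha}$ implies $\delta_l\le\epsilon$. Until this happens, it gives $\delta_l\lesssim r_l^{1/(1+\alpha)}$.

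By (4), epoch $l$ then has length at most $2\delta_l/r_l\lesssim r_l^{-\alpha/(1+\alpha)}$. Since $r_l$ at least halves in each epoch, these lengths sum to $O(\epsilon^{-\alpha})$. The gap bound follows from (3).

For plain ADMM, (3) and Theorem 1 give $\delta(Tz)^2\le\delta(z)^2-c\,\delta(z)^{2+2\alpha}$ while $\epsilon\le\delta(z)\le R$. Thus $\delta^{-2\alpha}$ increases by a constant in each step. ∎

**Other splittings.** With probability $1-e^{-cn}$, the singular values of $\mathbf A$ lie in $[c,C]$. Each method in Remark 1 is then a firmly nonexpansive map $T'$ on a state $p$, in a norm equivalent to the Euclidean norm [1, 4]. Each state yields a triple $(x,y,s)$, with $x,s\ge0$ complementary, such that

$$\|\mathbf Ax-\mathbf b\|+\|\mathbf A^Ty+s-\mathbf c\|\lesssim\|p-T'p\|,$$

$$\|p-p^*\|\lesssim\|(x,y,s)-(x^*,y^*,s^*)\|+\|p-T'p\|.$$

For the splitting of [1], this follows from Lemma 4 there. For PDHG with step $\eta$, state $(x',y)$ and next primal iterate $x$, take $s=\mathbf c-\mathbf A^Ty+(x-x')/\eta$.

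Hence $\sqrt n\,r(x-s)\lesssim\|p-T'p\|$ and $\|p-p^*\|\lesssim\sqrt n\,\delta(x-s)+\|p-T'p\|$. The error bound transfers to $p$, and the restart argument applies unchanged.

## G Proof of Lemma 6

**Reduction to projections.** Write $\mathbf A=(\mathbf A\mathbf A^T)^{1/2}O\Pi$, where $O:L^\perp\to\mathbb R^m$ is an isometry. Given $L$ and all the vectors in the model, $O$ is uniform and $\mathbf A\mathbf A^T$ is independent of it, with a fixed law.

A simulator can therefore sample $\mathbf A\mathbf A^T$ and reveal $O$ one direction at a time. For a product $\mathbf Aq$, it asks for $\Pi q$ and maps the new direction of $L^\perp$ to a fresh uniform direction of $\mathbb R^m$. For a product with $\mathbf A^T$, it obtains a fresh uniform direction of $L^\perp$ by projecting a Gaussian vector. It generates $\mathbf b=\mathbf A\bar d$ in the same way, and it knows $\mathbf c=s^*-v$. Each product costs one projection. We then condition on all the simulator's random choices.

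We prove the lemma by induction on $t$. Assume that $\rho_t>0$ and $\dim H_t=h_t$, which hold almost surely for $t=0$.

Put $\xi=P_{K_t^\perp}x$. This vector lies in $L$, since $\Pi x\in K_t$. The map $P_{H_t}$ is a bijection from $E_t$ to $H_t$ and annihilates $x$ and $K_t$. Therefore $P_{K_t^\perp}$ is injective on $E_t+\mathrm{span}(x)$, and $x\notin K_t+E_t$.

**Part (ii).** Given $x$, the subspace $L$ has the law in Lemma 3. The transcript and $x$ reveal exactly the restriction of $\Pi$ to $K_t+\mathrm{span}(x)$. Without the tilt, invariance under rotations of $V_t$ makes $H_t$ uniform. By (7), the weight $D^{2\kappa}$ gives the stated tilt.

**Part (i).** Change variables from $x$ to $\bar d=\Pi x$. The law of $(L,\bar d)$ has density proportional to $f(x)D^{2\kappa-1}$ with respect to the reference measure

$$\mathrm{Unif}(dL\mid u,v)\,\mathrm{Leb}_{L^\perp}(d\bar d).$$

This measure is invariant under rotations fixing $K_*$. Under it, $H_t$ is therefore uniform in $K_t^\perp$ given $\mathcal T_t$.

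Let $Y=P_{K_t^\perp}(E_t+\mathrm{span}(x))$, a known space of dimension $h_t+1$. The vector $\xi$ lies on the known affine hyperplane $P_{K_t^\perp}(x+E_t)$ of $Y$. Let $a_0>0$ be the distance of this hyperplane from the origin.

The line through $\xi$ is $Y\cap H_t^\perp$. By invariance under rotations of $Y$, under the reference measure this line is uniform and independent of $D_0=D(H_t,Y\cap\xi^\perp)$. A uniform line meets the hyperplane with density proportional to $\rho_t^{-h_t-1}$.

The orthogonal projection from $P_{K_t^\perp}E_t$ to $Y\cap\xi^\perp$ has absolute determinant $a_0/\rho_t$, the cosine between their normals. By (7), $D=\mathrm{const}\cdot D_0/\rho_t$. Reweighting by $f(x)D^{2\kappa-1}$ and integrating out $D_0$ gives the density $f(x)\rho_t^{-h_t-2\kappa}$.

**Next step.** By (i), $q_t$ is almost surely not parallel to $\xi$. By (ii), $P_{V_t}q_t$ then has nonzero components in both $L$ and $L^\perp$. Hence $K_t\cap L$ and $K_t\cap L^\perp$ each gain one dimension, and $\rho_{t+1}>0$. ∎

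## H Proof of Lemma 7

**Step 1: comparison with time zero.** Consider

$$\Phi_t=\sup\{\langle\ell,e\rangle^2:e\in F_t,\ \|\Pi e\|\le1\}.$$

Since $F_t\subset F_0$, we have $\Phi_t\le\Phi_0$. Let $j_t=h_t-\dim F_t$. Because $F_t=F_0\cap E_t$, we have $j_t\le j_0$. Also $j_0\ge|J|-2\ge2$.

Condition on $\mathcal T_t$, $x$, $J$ and $\ell$. For $e\in E_t$, we have $\Pi e=P_{H_t}P_{V_t}e$. If $\|\ell\|_t>0$, there is a unit vector $y\in P_{V_t}F_t$ with $\langle\ell,e\rangle=\|\ell\|_t\langle y,P_{V_t}e\rangle$ on $F_t$.

Choose an orthonormal basis of $P_{V_t}E_t$ that starts with a basis of $P_{V_t}F_t$ ending in $y$. Then $\Phi_t=\|\ell\|_t^2/\beta_l$ for $l=\dim F_t$. By Lemmas 6(ii) and 2(i),

$$\mathbb E[1/\beta_l]=1+\frac{\dim V_t-h_t}{j_t-1+2\kappa},$$

with value $+\infty$ if the denominator is not positive. Here $\dim V_t-h_t=n-m-\kappa-1-t\ge cn$.

This expectation is thus at least $cn/(j_0+1)$ at time $t$, and at most $2n/(j_0-1)$ at time $0$. Take expectations in $\Phi_t\le\Phi_0$, conditionally on $\mathcal T_0,x,J,\ell$. We obtain $\mathbb E\|\ell\|_t^2\lesssim\mathbb E\|\ell\|_0^2$.

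**Step 2: time zero.** Let $x'=P_{K_*^\perp}x$ and write

$$\Pi x'=ax'+\sqrt{a(1-a)}\,\|x'\|\,\hat w,\qquad a=\|\Pi x'\|^2/\|x'\|^2. \tag{12}$$

Given $x$ and without the tilt, $a$ is a Beta variable with both parameters of order $n$. The vector $\hat w$ is uniform on the unit sphere of $(K_*+\mathrm{span}(x))^\perp$.

Let $Z=\mathbb R^N\cap K_*^\perp$, which is orthogonal to $x'$ and has dimension at least $n-m-2$. The vector $\xi=x'-\Pi x'$ satisfies $\|P_Z\xi\|^2=a\|P_Z\hat w\|^2\|\xi\|^2$. Every $e\in F_0$ is orthogonal to both $K_0$ and $Z$. Therefore

$$\|P_{V_0}e\|^2=\|e\|^2-\langle e,\xi\rangle^2/\|\xi\|^2\ge a\|P_Z\hat w\|^2\|e\|^2.$$

Lemma 2(iii), applied given $x,J,\ell$, yields $\mathbb E\|\ell\|_0^2\lesssim\mathbb E\|\ell\|^2$. ∎

## I Proofs of Lemma 8 and Theorem 3

**Step 1: the initial value.** By (12), $\rho_0^2=(1-a)\|x'\|^2$. We have $\mathbb P(\|x'\|^2\le cn)\lesssim1/n$.

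In Model P this is Chebyshev's inequality. In Model S, half of the $x_i$ have variance at least $c$, so $\mathbb E\|x'\|^2\gtrsim n$. The Poincaré inequality for strongly log-concave laws gives $\mathrm{Var}\|x'\|\le\sigma^2$, and Chebyshev's inequality applies again.

Lemma 2(iii) now gives $\mathbb E\psi_0\lesssim\epsilon^2+1/n$.

**Step 2: the effect of a query.** Write

$$\rho=\rho_t,\qquad\lambda=\langle q_t,x\rangle^2/\rho^2,\qquad\tilde\rho^2=(1-\lambda)\rho^2,\qquad\tilde\psi=\frac{n\epsilon^2}{n\epsilon^2+\tilde\rho^2}.$$

Let $\hat q$ be the unit vector along $P_{V_t}q_t$, and let $a_t=\|(I-\Pi)\hat q\|^2$. Since $P_{K_t^\perp}x\in L$,

$$\rho_{t+1}^2=\rho^2-\frac{\langle q_t,x\rangle^2}{\|(I-\Pi)q_t\|^2}=\rho^2-\frac{\lambda\rho^2}{\lambda+(1-\lambda)a_t}.$$

Equivalently, $\rho_{t+1}^{-2}-\rho^{-2}=(\tilde\rho^{-2}-\rho^{-2})/a_t$. The potential is a concave function of $\rho^{-2}$, and $a_t\le1$. Hence

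$$\psi_{t+1}-\psi_t\le(\tilde\psi-\psi_t)/a_t\le\lambda\tilde\psi/a_t.$$

Lemmas 6(ii) and 2(iii) give $\mathbb E[1/a_t\mid\mathcal T_t,x]\lesssim1$. It remains to prove $\mathbb E[\lambda\tilde\psi]\lesssim\epsilon^\alpha+1/n$.

**Step 3: freezing the small coordinates.** Let $\zeta(y)=\min\{1,(y/\epsilon-1)_+\}$. Put four fixed indices of $B$ into $J$. Given $x$, add each other $i\in B$ independently with probability $1-\zeta(x_i)^2$. This set is used only in the analysis.

Conditioning on $J$ replaces $f_i$, for $i\notin J$, by $f_i\zeta^2$ in Lemma 6(i). This function is Lipschitz on $\mathbb R$ and decays rapidly. Put $\ell_i=(\log(f_i\zeta^2))'(x_i)$ for $i\notin J$, and $\ell_J=0$. By (5),

$$\mathbb E|J|\lesssim n\epsilon^\alpha+1,$$

$$\mathbb E\|\ell\|^2\le\sum_{i\in B}\Big(2\int_\epsilon^\infty\frac{f_i'^2}{f_i}+\frac8{\epsilon^2}\mathbb P(x_i\le2\epsilon)\Big)\lesssim n\epsilon^{\alpha-2}. \tag{13}$$

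**Step 4: integration by parts.** Let $F'=F_t\cap q_t^\perp$ and $h'=h_t+2\kappa$. Then $h'-\dim F'\le|J|+4$.

Write $|w|=\mathrm{dist}(w,K_t)$. Decompose $x=x_0+e$, where $e\in F'$ and $x_0$ is orthogonal to $F'$ for this seminorm. Then $\rho^2=|x_0|^2+|e|^2$, and $|x_0|>0$ by Lemma 6.

Put $\lambda'=|x_0|^2/\rho^2$. Since $q_t$ is a unit vector orthogonal to $K_t$ and $F'$, we have $\lambda\le\lambda'$ and $|e|\le\tilde\rho$.

Condition on $\mathcal T_t$, $J$ and $x_0$. The density of $e$ on $F'$ is proportional to $\rho^{-h'}\prod_{i\notin J}(f_i\zeta^2)(x_i)$, and $\langle q_t,x\rangle$ is fixed. The divergence theorem for the vector field $e\mapsto\tilde\psi\,e$ gives

$$0=\mathbb E\Big[\tilde\psi\Big(\dim F'-\frac{2|e|^2}{n\epsilon^2+\tilde\rho^2}+\langle\ell,e\rangle-h'(1-\lambda')\Big)\Big].$$

Moreover, $\|P_{V_t}e\|^2=|e|^2-|e|^4/\rho^2=\lambda'|e|^2$. Hence $|\langle\ell,e\rangle|\le\|\ell\|_t\,\tilde\rho\sqrt{\lambda'}$. After averaging over the conditioning,

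$$h'\,\mathbb E[\lambda'\tilde\psi]\overset{(a)}\le\mathbb E|J|+6+\mathbb E\big[\tilde\psi\|\ell\|_t\,\tilde\rho\sqrt{\lambda'}\big]\overset{(b)}\le\mathbb E|J|+6+\frac{h'}2\mathbb E[\lambda'\tilde\psi]+\frac{n\epsilon^2}{2h'}\mathbb E\|\ell\|_t^2.$$

Step (a) uses $\tilde\psi\le1$ and $|e|\le\tilde\rho$. Step (b) uses the arithmetic-geometric mean inequality and $\tilde\psi\tilde\rho^2\le n\epsilon^2$.

Since $h'\ge cn$, Lemma 7 and (13) give $\mathbb E[\lambda'\tilde\psi]\lesssim\epsilon^\alpha+1/n$. This proves Lemma 8. ∎

**Proof of Theorem 3.** The bound is trivial for $k\ge cn$. Otherwise, use one more query to put $\hat x$ in $K_{k+1}$. If $\|\hat x-x\|\le\epsilon\sqrt n$, then $\psi_{k+1}\ge1/2$. By Lemma 8 and Markov's inequality, this has conditional probability at most $C(k+1)(\epsilon^\alpha+1/n)$.

Finally, $\mathcal B$ implies $\|u\|,\|v\|\lesssim\sqrt n$ outside an event of probability $Ce^{-cn}$. ∎

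## J Proof of Theorem 4

Put $u^t=|z^t|-|z^*|$. By Lemma 1, $z^{t+1}=\frac12(z^t+z^*+Qu^t)$.

Let $Z$ be symmetric, with $|Z|$ distributed as $x_i^*$ for $i\in B$. Recursively define $Z_0=0$ and

$$U_t=|Z_t|-|Z|,\qquad Z_{t+1}=\tfrac12(Z_t+Z+W_t).$$

Here $(W_t)$ is a centered Gaussian process, independent of $Z$, with $\mathbb EW_tW_{t'}=\mathbb EU_tU_{t'}$.

Negating $Z$ and all the $W_t$ preserves their joint law and fixes every $U_t$. Hence $\mathbb EU_tW_{t'}=0$. The $U_t$ are linearly independent by induction: $U_t$ depends nontrivially on the part of $W_{t-1}$ independent of the past, while the earlier $U$'s do not.

**Claim:** The empirical law of the rows of $(z^*,Qu^0,\dots,Qu^t)$ converges in probability, in Wasserstein-2 distance, to the law of $(Z,W_0,\dots,W_t)$.

For $z^*$ alone this holds because $|B|=|N|$. Assume the claim up to $t-1$. Each of $u^0,\dots,u^t$ is a Lipschitz function of these rows, so all normalized inner products converge.

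Let $K$ be the span of the vectors $u^i,Qu^i$ with $i<t$. With probability tending to one, these $2t$ vectors are independent. Since $Q$ exchanges them in pairs, it has trace zero on $K$. It also has trace zero on $\mathbb R^n$, because $n=2m$. Given $z^*$ and the past, $Q$ is therefore a uniform reflection of trace zero on $K^\perp$.

Write $u^t=\sum_{i<t}(a_iu^i+b_iQu^i)+u^\perp$, with $u^\perp\perp K$. The $a_i$ converge to the regression coefficients of $U_t$ on $U_0,\dots,U_{t-1}$, and $b_i\to0$. With a fresh standard Gaussian vector $g$,

$$Qu^t=\sum_{i<t}a_iQu^i+\frac{\|u^\perp\|}{\sqrt n}\,g+o_{\mathbb P}(\sqrt n).$$

This matches the conditional law of $W_t$ and proves the claim.

We can write $Z_t=(1-2^{-t})Z+\sigma_tG$, with $G$ standard normal and independent of $Z$. Thus $\delta(z^t)^2$ converges to $\delta_t^2=\alpha4^{-t}+\sigma_t^2$. Passing to the limit in (3) gives

$$\delta_{t+1}^2\le\delta_t^2-2\,\mathbb E\big[|ZZ_t|\,\mathbf 1\{ZZ_t<0\}\big]\le\delta_t^2-c\,\sigma_t^{2+\alpha}.$$

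The last step restricts to the event $\sigma_t/2\le Z\le\sigma_t$, $G\le-2$, which has probability at least $c\sigma_t^\alpha$.

If $\sigma_t^2<\delta_t^2/2$ for some $t\in[k/2,k]$, then $\delta_k^2\le\delta_t^2\le2\alpha2^{-k}$. Otherwise, $\delta_t^{-\alpha}$ increases by a constant at each step of this range. In both cases $\delta_k\le Ck^{-1/\alpha}$.

For the lower bound, $k$ iterations use $O(k)$ queries. Theorem 3 with $\epsilon=ck^{-1/\alpha}$ gives $\mathbb P(\delta(z^k)\le\epsilon)\le1/2+o(1)$. Therefore $\delta_k\ge\epsilon$. ∎
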